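\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.2cm]{geometry}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bl{\rule[-1mm]{2.4mm}{2.4mm}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}
\newtheorem{thrm}{\bf Theorem}
\newtheorem{lmm}{\bf Lemma}
\newtheorem{rmk}{\bf Remark}
\newtheorem{dfn}{\bf Definition}

\begin{document}

\title{Optimal Multiband Filters of Large Degree\\ and Zeros of Theta Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real rational approximation problem for a filter with $m$ bands splits into $2^{m-2}$ essentially different Stiefel classes, each with its own optimum. We fix the bands, in any order of types, and a positive analytic weight, and let the degree $n$ grow. The least deviation in every class is shown to be $4e^{-h}(1+O(n^{-1}\log n))$, where $h$ is a zero of a Riemann theta function restricted to a line. The underlying curve depends on the bands only. We also find the asymptotics of the optimal fractions away from the bands. For almost every set of bands whose types alternate around the projective line, each class contains the global optimum for a set of degrees of density $2^{2-m}$.
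\end{abstract}

\section*{Introduction}
A filter with one passband and one stopband can be designed without any optimization. The degree equation of Zolotar\"ev and Cauer \cite{Zol,Cauer} relates the bands, the degree $n$ and the least deviation $Z_n$. For large $n$ it reads $Z_n\sim4e^{-n/C}$, where $C$ is the capacity of the condenser formed by the bands.

With $m\ge3$ bands the competing fractions fall into $2^{m-2}$ essentially different topological classes. The equiripple criterion \cite{B21} recognizes the optimum of a class once it has been found. It tells neither the value of this optimum nor which class is the best. The Ansatz method \cite{B10} expresses the solution through an abelian integral, but its curve is unknown: the moduli, the genus and the numbers of ripples have to be found anew for every degree and class.

We obtain an asymptotic degree equation for any number and order of bands. For fixed bands and a fixed positive analytic weight, the least deviation in the class $s$ is
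$$
Z_n(s)=4e^{-h_n(s)}\Bigl(1+O\Bigl(\frac{\log n}{n}\Bigr)\Bigr),
\qquad \vartheta\bigl(h_n(s)\,c+\gamma+l\bigr)=0 .
$$
Here $\vartheta$ is a theta function of the curve branched at the band edges, the vectors $c,\gamma$ are explicit, and $l$ takes one of $2^{m-1}$ values. None of these data depends on $n$. Every large real root $h$ of these equations arises from some degree and class, which are read from a divisor of degree $m-2$. Solutions with defect are included. The bound $Z_n(s)\ge e^{-h_n(s)}$ holds for all degrees.

This allows us to compare the classes. For almost every set of bands, and for degrees from a set of density one, the $2^{m-2}$ optima are distinct and have no defect. Without a weight their Ansatz curves then have genus $2m-3$. If passbands and stopbands alternate around the projective line, then for almost every such set all classes win equally often, so none of them can be discarded in advance.

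The proof rests on an auxiliary extremal problem in which a fraction is seen only through the harmonic measures of its zeros and poles. Its solution, which we call a skeleton, has at most $m-2$ zeros and poles off the bands. The Lagrange multiplier of this problem then serves as an alternation certificate for the original one.

\section{Optimization problem with a weight}
\subsection{Setting}
Let $E$ be the union of $m\ge2$ bands $E_j=[a_j,b_j]$, $a_1<b_1<\dots<a_m<b_m$. A projective change of variable brings any set of bands to this form. It is split into nonempty parts $E^+$ (passbands) and $E^-$ (stopbands), and $\tau_j=\pm1$ for $E_j\subset E^\pm$ is the \emph{type} of the band; $\tau_{m+1}:=\tau_1$. The transition band $T_j$ follows $E_j$ on the projective line, so $\infty\in T_m$. The weight $w$ is positive and real analytic on each closed band. For instance, it may be a separate constant on each band. The deviation of a real fraction $R$ is
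$$
Z(R):=\frac{\max_{E^+}|R/w|}{\min_{E^-}|R/w|}.
$$
A pair $(P,Q)$ of real polynomials has \emph{signature} $s\in\{\pm1\}^m$ if
\be\label{sig}
s_jQ>0\ \text{ on each passband }E_j,\qquad s_jP>0\ \text{ on each stopband }E_j .
\ee

\noindent{\bf Problem.} Find the infimum $Z_n(s)$ of $Z(P/Q)$ over the pairs of signature $s$ and degree at most $n$.

\medskip
Changing the sign of $P$ or $Q$ does not affect the deviation. We call the four signatures so related \emph{equivalent}, and this leaves $2^{m-2}$ \emph{classes}. For a fraction of exact degree $n$ the transition indexes of \cite{B21} are given by $(-1)^{\sigma(T_j)}=s_js_{j+1}$, where $s_{m+1}:=(-1)^ns_1$.

From now on each polynomial carries a formal degree, denoted by $\deg$, and its missing roots are counted at $\infty$. Divisibility and common roots are understood accordingly.

\begin{lmm}\label{repair}
Let a real polynomial $S\not\equiv0$ keep a nonstrict sign on each band. Then some real polynomial of the same degree has the same signs strictly.
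\end{lmm}
Proof. The factor $S_j$ which collects the roots of $S$ on $E_j$ does not change sign on $E_j$. Replace each $S_j$ by $S_j\pm\varepsilon$ with the proper sign and small $\varepsilon>0$. ~~\bl

\medskip
The infimum is attained whenever the class is nonempty, in particular for $n\ge m-1$. Indeed, scale a minimizing sequence so that $\max_{E^+}|R/w|=1$ and $\|P\|+\|Q\|=1$. A limit pair satisfies $|P|\le s_jwQ$ on passbands and $w|Q|\le Z_n(s)s_jP$ on stopbands, so neither polynomial vanishes identically. It remains to apply Lemma \ref{repair} to their greatest common divisor.

\subsection{Historical remarks}
The classes go back to Stiefel \cite{Sti} and to Amer and Schwarz \cite{AS}. Bogatyr\"ev \cite{B21} gave their projective description and the optimality criterion with defect, which is our starting point. For three bands he listed the solutions of full degree \cite{B24}. Their curves have genus $1$, $2$ or $3$, and the genus $2$ solutions are computed through thetas of their own curve in \cite{BG}. Numerical methods treat the classes one by one \cite{BGL,LSBN}, and it was noticed in \cite{LSBN} that some degrees suit a given specification better than others. Gonchar \cite{Gon} proved that the $n$-th root of the least deviation tends to $e^{-1/C}$. This limit does not distinguish the classes. We know of no earlier strong asymptotics for individual classes, or for the real optimum with interlacing passbands and stopbands.

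Several ideas below are borrowed. Widom \cite{Wid} found the asymptotics of Chebyshev polynomials on several intervals by adding the two boundary values of a model function, which gives a factor $2$. See also \cite{Peh,EY} for polynomials, \cite{ELY} for fractions with prescribed poles, and \cite{Yat} for mean square approximation with free poles. Bertola, Katsevich and Tovbis \cite{BKT} described the spectrum of a linear problem, the Hilbert transform between two sets of intervals, by the intersections of a line with a theta divisor. The gluing in Lemma \ref{glue} is a scalar version of the lens technique for Riemann--Hilbert problems, and our lower bound is de la Vall\'ee Poussin's argument in dual form.

\section{Skeletons and theta equation}
\subsection{Harmonic measures and fluxes}
Let $\Omega:=\hat\C\setminus E$, let $G(x,z)$ be its Green function and $\omega=(\omega_1,\dots,\omega_m)$ the vector of harmonic measures of the bands. It is continuous on the sphere and equals the basis vector $e_j$ on $E_j$. For a polynomial $S$ let $\omega(S)$ be the sum of $\omega(z)$ over its roots, with multiplicities. Put
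$$
H:=\Bigl\{X\in\R^m:\ \sum X_j=0\Bigr\},\qquad \Lambda:=H\cap\Z^m,\qquad [X]:=\sum_{\tau_j=1}X_j .
$$
The \emph{flux} $\Phi(\phi)$ of a function harmonic in $\Omega$ near $E$ has the coordinates $\frac1{2\pi}\oint\partial_\nu\phi\,|dx|$. The $j$-th contour closely surrounds $E_j$, and the normal $\nu$ points away from the band. Green's formula gives
$$
\Phi(G(\cdot,z))=\omega(z),\qquad \Phi(\omega_k)=-Be_k,\qquad
B_{jk}:=\frac1{2\pi}\iint_\Omega\nabla\omega_j\cdot\nabla\omega_k .
$$
The matrix $B$ annihilates $(1,\dots,1)$ and is positive definite on $H$.

Let $u$ be the harmonic measure of $E^-$, and let $v$ solve the Dirichlet problem in $\Omega$ with the data $\log w$. Put
$$
c:=\Phi(u)\in H,\qquad \gamma:=\Phi(v)\in H,\qquad C:=[c].
$$
Since $u$ is minimal on $E^+$ and maximal on $E^-$, we have $\tau_jc_j>0$ for all $j$.

For $\lambda\in\R^m$ let $we^\lambda$ be the weight equal to $we^{\lambda_j}$ on $E_j$. Passing to it replaces $\gamma$ by $\gamma-B\lambda$, which may be any point of $H$, and changes $\log Z(R)$ by at most $2\max|\lambda_j|$.

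\subsection{Skeletons}
\begin{dfn}
A skeleton consists of nonzero real polynomials $P_0,Q_0,M$ without roots on $E$, the first two having no common roots, of integers $k_1,\dots,k_m$, and of a real number $h$ called the level. They satisfy two conditions.

(a) The fluxes are balanced:
\be\label{bal}
\sum_j\tau_jk_je_j+\omega(P_0)-\omega(Q_0)=hc+\gamma .
\ee

(b) For some real polynomial $L$ the product $P_0Q_0ML$ has degree $m-2$ and the strict sign $(-1)^{m-j}\tau_j$ on each band $E_j$.

The degree $n$ and the signature $s$ of the skeleton are those of the pair
\be\label{pair}
\hat P:=MP_0\prod_{\tau_j=1}(x-a_j)^{k_j},\qquad \hat Q:=MQ_0\prod_{\tau_j=-1}(x-a_j)^{k_j}.
\ee
The skeleton is regular if $\deg P_0Q_0=m-2$.
\end{dfn}
Adding up the coordinates in \eqref{bal} shows that $\hat P$ and $\hat Q$ have the same degree. We allow negative $k_j$ and $n$, since the signs \eqref{sig} still make sense. The factor $M$ accounts for the defect.

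Let $S$ be a real polynomial without roots on $E$. Call $T_j$ \emph{wrong} for $S$ if it contains an odd number of roots while $\tau_j\ne\tau_{j+1}$, or an even number while $\tau_j=\tau_{j+1}$. Let $W(S)$ be the number of wrong transition bands. The number of type changes around the circle is even, so
\be\label{parity}
\deg S+W(S)\equiv m\pmod 2 .
\ee

\begin{lmm}\label{prop}
1. Condition (b) means that $\deg S+W(S)\le m-2$ for $S=P_0Q_0M$.

2. Every skeleton satisfies $0\le n-hC-[\gamma]\le m-2$. For bounded $\gamma$ we have $k_j=|c_j|h+O(1)$.

3. For $l\in\Lambda$ and $t\in\R$ the shift
\be\label{shift}
k_j\to k_j+\tau_jl_j,\qquad h\to h+t,\qquad \gamma\to\gamma+l-tc
\ee
takes skeletons to skeletons. It adds $[l]$ to the degree and multiplies $s_j$ by $\prod_{i>j,\ \tau_i\ne\tau_j}(-1)^{l_i}$.
\end{lmm}
Proof. 1) A polynomial of degree $m-2$ without roots on $E$ has the signs of (b), up to a common one, exactly when none of $T_1,\dots,T_{m-1}$ is wrong. By \eqref{parity} the band $T_m$ is then not wrong either. So $L$ needs a root in each band which is wrong for $S$. Conversely, take for $\pm L$ one linear factor per wrong band, times a power of $x^2+1$.

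2) The sum of \eqref{bal} over the passbands gives
$$
n-hC-[\gamma]=\deg M+\sum_{P_0(z)=0}u(z)+\sum_{Q_0(z)=0}(1-u(z)).
$$
The estimate of $k_j$ and assertion 3) are seen from \eqref{bal} and \eqref{pair}. ~~\bl

\medskip
To a skeleton we attach its \emph{model function} $f$, meromorphic in $\Omega$, with
\be\label{model}
\log|f|=hu+v-\sum_{P_0(z)=0}G(\cdot,z)+\sum_{Q_0(z)=0}G(\cdot,z).
\ee
Namely, the right hand side minus $\log|\hat P/\hat Q|$ is harmonic in $\Omega$ and has zero flux by \eqref{bal}. It is therefore the real part of a single-valued holomorphic function $\psi$ with real $\psi(\infty)$, and we put $f:=e^\psi\hat P/\hat Q$. By symmetry $\psi$ is real on all transition bands.

\subsection{Theta equation}
The unknowns other than $h$ can be eliminated from \eqref{bal}. Define
\be\label{theta}
\vartheta(X):=\sum_N\exp\bigl(-\pi^2\langle N,BN\rangle+\pi i\langle N,X\rangle\bigr),\qquad X\in\C^m .
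\ee
The sum is over the vectors with $N_m=0$ such that $N_j\in\Z$ when $\tau_j=\tau_m$ and $N_j\in\Z+\frac12$ otherwise. This function is real on $\R^m$, and $\vartheta(X+2l)=\pm\vartheta(X)$ for $l\in\Lambda$.

\begin{lmm}\label{thetalemma}
1. A real number $h$ is the level of a skeleton if and only if it satisfies one of the $2^{m-1}$ equations
\be\label{eq}
\vartheta(hc+\gamma+l)=0,\qquad l\in\Lambda/2\Lambda .
\ee
Each skeleton is assigned a solution $(h,l)$. This solution determines the numbers $k_j$ and, up to constant factors, $P_0$ and $Q_0$.

2. Let $U$ be the multivalued analytic function with $\re U=hu+v$ whose initial branch is real on $T_m$. The model function of a regular skeleton is
$$
f(x)=\pm e^{U(x)}\,\frac{\vartheta(hc+\gamma+l-I(x))}{\vartheta(hc+\gamma+l+I(x))},
\qquad I(x):=2\int_{b_m}^x\partial\omega .
$$
\end{lmm}
Proof. Consider the curve $y^2=\prod(x-a_j)(x-b_j)$ of genus $g=m-1$. Its first sheet, where $y\sim x^m$, is identified with $\Omega$. By reflection the $\partial\omega_j$ extend to holomorphic differentials, odd under the interchange of sheets. A prime will denote deletion of the $m$-th coordinate, or of the $m$-th row and column.

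Take the usual canonical cycles, indexed by $k<m$. One goes from $E_m$ to $E_k$ in the upper half-plane and returns by the conjugate path on the second sheet. The other surrounds $E_k$ clockwise. The periods of $\partial\omega'$ along them are $e_k'$ and $\pi iB'e_k'$. Thus $A:=\int_{b_m}\partial\omega'$ is the Abel map, with the lattice $\Z^g+\pi iB'\Z^g$, and $\re A\equiv\pm\omega'/2$ on the two sheets. Let $\Theta$ be the Riemann theta function of the matrix $\pi iB'$. Up to a nonvanishing factor,
$$
\vartheta(X)=\Theta\bigl(\tfrac12X'+\tfrac{\pi i}2B'\delta\bigr),\qquad \delta_j:=\tfrac12(1-\tau_j\tau_m),\quad j<m.
$$
Call a fibre of the projection $x$ a \emph{pair}. We use three classical facts \cite{FK,Mum}.
\begin{itemize}
\item[(R1)] The vector $\cal K$ of Riemann constants is a half-period. The zeros of $\Theta$ are exactly the points $A(D)+\cal K$ with $D$ effective of degree $g-1$.
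\item[(R2)] An effective divisor of a given degree $\le g$ is determined by $A(D)$ up to replacing pairs by other pairs, and such replacements preserve $A(D)$.
\item[(R3)] If an effective divisor $D$ of degree $g$ contains no pair, then $\Theta(A(D)+{\cal K}-A(\cdot))$ has the zero divisor $D$.
\end{itemize}

1) The reflection $(x,y)\to(\bar x,\bar y)$ conjugates $A$ and fixes $m$ ovals, which lie over the closures of the $T_k$. Modulo periods, $\im A$ equals $\frac\pi2B'(e_1'+\dots+e_k')$ on the $k$-th oval for $k<m$, and vanishes on the last one. Let $D$ be a real (that is, symmetric) effective divisor of degree $m-2$ with $p_k$ points on the $k$-th oval. Then
$$
\im(A(D)+{\cal K})\equiv\tfrac\pi2B'\beta,
$$
where $\beta\in\Z_2^g$ is an invertible affine function of the parities of $p_1,\dots,p_{m-1}$. Every set of parities except ``all odd'' is realized by such a divisor. By Poisson summation $\Theta>0$ on $\R^g$, so by (R1) the value $\beta=0$ belongs to the omitted set. Hence $\beta=\sum_{k<m}(1+p_k)(e_1'+\dots+e_k')$. It follows that $\beta=\delta$ if and only if
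\be\label{proper}
p_k\ \text{is even exactly when}\ \tau_k\ne\tau_{k+1}.
\ee
For $k=m$ this condition follows from the others, because $\deg D=m-2$.

Given a skeleton, lift the roots of $P_0$ to the first sheet and those of $Q_0$ to the second. Add one endpoint of every transition band which is wrong for $P_0Q_0$. By (b) and \eqref{parity}, an even multiple of $b_m$ completes this to a real effective divisor $D$ of degree $m-2$ satisfying \eqref{proper}. Put $X:=hc+\gamma$. The balance \eqref{bal} gives $2\re A(D)\equiv X'$ modulo $\Z^g$. So for a unique $l\in\Lambda/2\Lambda$
\be\label{abel}
A(D)+{\cal K}\equiv\tfrac12(X+l)'+\tfrac{\pi i}2B'\delta ,
\ee
and \eqref{eq} follows from (R1). By (R2) the roots of $P_0,Q_0$ are recovered from $(h,l)$, and then \eqref{bal} gives the $k_j$.

Conversely, \eqref{eq} yields an effective divisor $D$ of degree $m-2$ with \eqref{abel}. Replace all its pairs by $2b_m$. By (R2) this makes $D$ unique. It is then real, since $A(D)$ is congruent to its conjugate, and therefore it satisfies \eqref{proper}. It has no points over the interior of $E$, because such a point and its reflection form a pair. Its points on the two copies of $\Omega$ define real polynomials $P_0,Q_0$ without common roots. By \eqref{proper}, $D$ contains an endpoint of every band wrong for $P_0Q_0$, which gives (b) with $M=1$. The real part of \eqref{abel} shows that the first $m-1$ coordinates of $X-\omega(P_0)+\omega(Q_0)$ are integers. The sum of all its coordinates is an integer too, which gives (a).

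2) For a regular skeleton $D+b_m$ contains no pair. By (R3) the quotient of thetas vanishes at the roots of $P_0$, has poles at the roots of $Q_0$, and has no other zeros or poles on the closed first sheet. A loop around $E_k$ multiplies it by $\exp(\pm2\pi iX_k)$, so its modulus is single-valued. On $E_j$ we have $\re I=e_j-e_m$, so the numerator is conjugate to the denominator up to sign. Hence the logarithm of the modulus is the sum of Green functions in \eqref{model}. Both sides of the asserted formula are real on $T_m$. ~~\bl

\subsection{Asymptotic solution}
\begin{thrm}\label{main}
Fix the bands and a positive real analytic weight.

1. For every $n\in\Z$ and every $s$ there is a skeleton of degree $n$ and signature $s$. All such skeletons have the same level $h_n(s)$. The set of all numbers $h_n(s)$ is the set of real roots of the equations \eqref{eq}.

2. We have $Z_n(s)\ge e^{-h_n(s)}$ for all $n\ge0$, and
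\be\label{asym}
Z_n(s)=4e^{-h_n(s)}\bigl(1+O(n^{-1}\log n)\bigr),\qquad n\to\infty .
\ee

3. Let $R$ be a minimizer of signature $s$, scaled by a positive factor so that $\max_{E^+}|R/w|=2$. Let $f$ be the model function of a skeleton of degree $n$ and signature $s$. Fix a compact set $K\subset\C\setminus E$ and $r>0$. Then $R/f=1+O(n^{-1}\log n)$ uniformly on $K$ outside at most $m-1$ discs of radius $r$, whose centres depend on $n$.

Along any sequence of degrees for which the roots of $P_0Q_0$ stay away from $E$, the errors in 2 and 3 are exponentially small in $n$.
\end{thrm}

\begin{rmk}\rm
The global optimum is given by \eqref{asym} with the level $\max_sh_n(s)$. To find all levels of degree $n$ one solves \eqref{eq} on the interval of length $(m-2)/C$ from Lemma \ref{prop}. Each solution gives $P_0,Q_0$ and the $k_j$. The degrees and signatures it serves are then read from \eqref{pair}, with the factors $M$ allowed by (b). The size of this task does not grow with $n$.
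\end{rmk}

\begin{rmk}\rm
For $m=2$ and $w=1$ we get $h_n=n/C$, the classical answer. For $m=3$ a regular skeleton has one zero or one pole between the two bands of the same type. For four alternating bands the two roots of $P_0Q_0$ in a regular skeleton are either complex conjugate or lie in the same transition band.
\end{rmk}

The proof uses two more lemmas. The first one turns a skeleton into a nearly equiripple fraction.

\begin{lmm}\label{glue}
Fix a compact set $K\subset\C\setminus E$. For every skeleton of large degree $n$ there are real polynomials $P_1,Q_1$ of degree $n-\deg M$, and $k_j+1$ points (nodes) on each band $E_j$, with the following properties. Here $R_0:=P_1/Q_1$, the monic polynomial $\Pi$ has simple roots at the nodes, and $\varepsilon=O(n^{-1}\log n)$.

(i) The pair $(MP_1,MQ_1)$ has signature $s$, and $LMP_1Q_1/\Pi'$ has the sign $\tau_j$ at the nodes of $E_j$.

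(ii) $|R_0/w|\le2e^{\varepsilon}$ on $E^+$ and $|R_0/w|\ge\frac12e^{h-\varepsilon}$ on $E^-$. At the nodes the opposite inequalities hold with $-\varepsilon$ in place of $\varepsilon$.

(iii) $R_0/f=1+O(\varepsilon)$ on $K$.

The estimates are uniform over the weights $we^\lambda$ with bounded $\lambda$. If the roots of $P_0Q_0$ stay away from $E$, then $\varepsilon$ can be taken exponentially small.
\end{lmm}
Proof. Let $\zeta_j$ be the inverse Zhukovskii map of the exterior of $E_j$ onto $|\zeta|>1$. Put $\rho_j:=\log|\zeta_j|$ and $\rho:=\min\rho_j$. Fix $\eta_0$ so that the ellipses $\{\rho_j\le3\eta_0\}$ are disjoint, miss $K$, and $w$ continues to them without zeros. By the maximum principle, in the $j$-th ellipse
\be\label{collar}
\omega=e_j+O(\rho),\qquad |u-u(a_j)|\ge\alpha\rho
\ee
with some $\alpha>0$. Comparison with the exterior of one band gives
\be\label{green}
G(x,z)\le\log\left|\frac{1-\overline{\zeta_j(x)}\zeta_j(z)}{\zeta_j(x)-\zeta_j(z)}\right| .
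\ee

Suppose first that $\rho\ge2\eta$ at all roots of $P_0Q_0$, where $\eta\le\eta_0$ and $h\eta$ is large. Put $F:=f/w$ near passbands and $F:=e^hw/f$ near stopbands. In the ring $0<\rho_j<2\eta$ this function is holomorphic, has no zeros, and has winding number $k_j$. On the curve $\Gamma_j:=\{\rho_j=\eta\}$ the bound \eqref{green} does not exceed $\log(1+2\cosh\eta)$ for each root $z$. So \eqref{model} and \eqref{collar} give
\be\label{big}
\log|F|\ge\alpha h\eta-O(1)\quad\text{on }\Gamma_j .
\ee

As a function of $\zeta=\zeta_j$, $F$ is real on the real axis and its modulus tends to $1$ at the unit circle. It continues by reflection, with $F(1/\zeta)=1/F(\zeta)$. Hence $J:=F+1/F$ is a holomorphic function of $x$ inside $\Gamma_j$, and $J=2\cos\arg F$ on $E_j$. At the endpoints $F=\pm1$, and $\arg F$ changes by $\pi k_j$ between them. So $J$ takes the values $\pm2$ alternately at some $k_j+1$ points of $E_j$, which we take as the nodes. By \eqref{big} and the argument principle $J$ has exactly $k_j$ zeros inside $\Gamma_j$. Therefore they are simple and separate the nodes.

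With the $\Gamma_j$ oriented counterclockwise, put
$$
\chi(x):=\sum_j\frac{\tau_j}{2\pi i}\oint_{\Gamma_j}\frac{\log(1+F^{-2}(t))}{t-x}\,dt,\qquad
R_0:=e^{-\chi}\cdot\begin{cases}wJ&\text{inside }\Gamma_j,\ \tau_j=1,\\
e^hw/J&\text{inside }\Gamma_j,\ \tau_j=-1,\\ f&\text{outside all }\Gamma_j.\end{cases}
$$
Near $\Gamma_j$ the inner expression equals $f\cdot(1+F^{-2})^{\tau_j}$, and the jump of $\chi$ cancels the second factor. Thus $R_0$ is meromorphic on the sphere, that is, rational, and it is real by symmetry. The distance from $\Gamma_j$ to $E$ is of order $\eta^2$. So $\chi=O(\eta^{-2}e^{-2\alpha h\eta})$ on $E\cup K$, and (ii), (iii) hold with $\varepsilon$ of this order.

Let $P_E,Q_E$ be the monic polynomials whose roots are the zeros of $J$ on $E^+$ and $E^-$. Then $R_0=\kappa P_0P_E/(Q_0Q_E)$, and $\kappa>0$ because $f$ has the sign of $P_0/Q_0$ at large positive $x$. Put $P_1:=\kappa P_0P_E$ and $Q_1:=Q_0Q_E$. The pair $(MP_1,MQ_1)$ is obtained from \eqref{pair} by a positive scaling and by moving roots within their bands, so it has signature $s$. To the right of a node of $E_j$ the nodes outnumber the roots of $P_EQ_E$ by $m-j$. Hence $P_EQ_E/\Pi'$ has the sign $(-1)^{m-j}$ there, and (b) gives (i).

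If the roots of $P_0Q_0$ stay away from $E$, we take $\eta$ fixed and are done. In general take $\eta:=2\log h/(\alpha h)$, so that $\eta^{-2}e^{-2\alpha h\eta}=O(h^{-2})$. Move every root with $\rho<3\eta$ along a ray of the $\zeta_j$-plane by the rule $\rho\to2\eta+\rho/3$, keeping the leading coefficients. This preserves symmetry, coprimality and all signs on the bands. By \eqref{collar} the left hand side of \eqref{bal} changes by a vector of $H$ of size $O(\eta)$. We thus get a skeleton with the same $n,s,h,k_j,M,L$ for a weight $we^\lambda$ with $\lambda=O(\eta)$. The previous construction applies to it and gives (i) and (ii) with $\varepsilon=O(\eta)$.

Let $\tilde f$ be the new model function. In the domain $\rho>\eta_0$ the function $\log|\tilde f/f|$ is harmonic, has zero flux, and is $O(\eta)$ by \eqref{green}. Since $\tilde f/f>0$ at infinity, $\tilde f/f=1+O(\eta)$ on $K$. This gives (iii). Finally, $h=n/C+O(1)$. ~~\bl

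\begin{lmm}\label{cauchy}
Let $\tau(t):=\tau_j$ on $E_j$. For a compact set $K\subset\C\setminus E$ and $r>0$ there is $b>0$ with the following property. For every probability measure $\mu$ on $E$, the function $\hat\mu(x):=\int\tau(t)\,d\mu(t)/(x-t)$ satisfies $|\hat\mu|\ge b$ on $K$ outside at most $m-1$ discs of radius $r$.
\end{lmm}
Proof. Suppose $\hat\mu$ has at least $m$ distinct zeros in $\C\setminus E$. Take a real polynomial $S$ of degree at least $m$ whose roots are simple and lie among them. Some real polynomial $S_1$ of degree less than $m$ makes $\tau S_1/S$ positive on $E$. Partial fractions give $\int\tau S_1S^{-1}d\mu=0$, which is impossible. So $\hat\mu$ has at most $m-1$ distinct zeros.

If the lemma failed for measures $\mu_k$ and $b=1/k$, we could pass to a weak limit $\mu$. The convergence $\hat\mu_k\to\hat\mu$ is uniform on $K$, and the discs centred at the zeros of $\hat\mu$ give a contradiction. ~~\bl

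\section{Main theorem proof}
{\bf 0. Existence for large degrees.}
Let $\gamma$ range over a bounded set. Denote by $\cal P$ the set of pairs of nonzero real polynomials of degree $n$, each taken up to a positive factor, which satisfy \eqref{sig} with nonstrict inequalities. This set is compact, and
$$
X(P,Q):=\omega(P)-\omega(Q)\in H
$$
is continuous on it. We maximize $h$ under the constraint $X(P,Q)=hc+\gamma$.

\emph{The constraint can be met.} Let $S$ have the sign $s_j$ on each $E_j$. Take $P=S\prod_{i=1}^k(x-z_i)(x-\bar z_i)$, and take $Q$ of the same form with points $z_i^*$. Then $X=2\sum(\omega(z_i)-\omega(z_i^*))$. The derivatives of $\omega$ in the upper half-plane span $H$. So by the inverse function theorem these sums cover a neighbourhood of $0$ for $k=m-1$, and hence any given bounded set for large $k$. Thus for large $n$ the maximum exists, and it tends to infinity with $n$ uniformly in $\gamma$. Let $(P,Q)$ be a maximizing pair.

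\emph{Deformations.} Suppose the pair is deformed within $\cal P$ with finitely many parameters $\xi_i\ge0$, and $X$ extends smoothly to a neighbourhood of $\xi=0$. Then the velocities $\partial X/\partial\xi_i(0)$ cannot positively span $H$. Otherwise $dX$ would be onto, and $dX(\xi^0)=c$ for some $\xi^0$ with strictly positive coordinates. The implicit function theorem would give a curve $\xi(t)=t\xi^0+o(t)$ along which $X$ increases by $tc$, contrary to maximality.

We test the velocities against vectors $\lambda\in H\setminus0$. For $\phi:=\langle\lambda,\omega\rangle$ we have $2\partial\phi=p(x)\,dx/y$, where $p\not\equiv0$ is a real polynomial of degree $m-2$. On the upper side of $E_j$ we have $y=i(-1)^{m-j}|y|$, so the upward derivative is
\be\label{normal}
\partial_\nu\phi=(-1)^{m-j}p/|y| .
\ee
Two kinds of deformation will be used.

(I) Let $S$ be the factor of $P$, or of $Q$, which collects its roots off $E$. Replace it by $S+\xi\dot S$ with any real $\dot S$ of the same degree. Then $X$ is analytic in $\xi$, and
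$$
\langle\lambda,\dot X\rangle=\mp\sum_{S(z)=0}{\rm res}_z\ \frac{\dot S}{S}\,\frac{p\,dx}{y}.
$$
If this vanishes for all real $\dot S$, it vanishes for all complex ones. The principal parts of $\dot S/S$ are then arbitrary, so $S$ divides $p$.

(II) Let $t$ be an interior point of $E_j$. Replace a factor $(x-t)^2$ of $P$ (for a passband) or of $Q$ (for a stopband) by $(x-t)^2+\xi^2$. This adds $2\tau_j(\omega(t+i\xi)-e_j)$ to $X$, which extends analytically to $\xi<0$. Here $\langle\lambda,\dot X\rangle=2\tau_j\partial_\nu\phi(t)$.

\emph{Few roots lie off the bands.} The velocities of kind (I) generate a proper subspace of $H$. A vector $\lambda$ orthogonal to it shows that each of $P,Q$ has at most $m-2$ roots off $E$. Call the roots of $P$ on $E^+$ and of $Q$ on $E^-$ \emph{free}. They can be moved within their bands without changing $X$ or leaving $\cal P$. By the constraint, the free roots on $E_j$ outnumber the other roots on $E_j$ by $|c_j|h+O(1)$. For large $n$ this exceeds $2m^2$.

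Move free roots onto all the nonfree roots in $E$. This produces a common factor of $P$ and $Q$, which keeps a nonstrict sign on each band. Replace it as in Lemma \ref{repair}. The new pair has the same $X$ and satisfies \eqref{sig} strictly. Its factors without roots on $E$ can be written as $MP_0$ and $MQ_0$ with coprime $P_0,Q_0$. It has $k_j>2m^2$ free roots on $E_j$, and \eqref{bal} holds.

\emph{The multiplier.} Consider all velocities of kinds (I) and (II), for all interior points $t$. If they positively spanned $H$, at most $m^2$ of them would do so by Carath\'eodory's theorem. There are enough free roots to perform these deformations simultaneously, which is impossible. So some $\lambda\in H\setminus0$ has a nonnegative product with all of them.

Deformations (I) can be reversed, so both $MP_0$ and $MQ_0$ divide $p$. Hence $p=P_0Q_0ML$. Deformations (II) and \eqref{normal} give $(-1)^{m-j}\tau_jp\ge0$ on $E_j$. Lemma \ref{repair} applied to $L$ makes these signs strict. We have obtained a skeleton of degree $n$ and signature $s$.

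\medskip
{\bf 1. Deviation.}
Take any skeleton of large degree $n$, signature $s$ and level $h$, and apply Lemma \ref{glue}. By (i) and (ii),
\be\label{upper}
Z_n(s)\le4e^{-h+2\varepsilon}.
\ee
Let $R=P/Q$ be a minimizer, scaled as in the theorem, and let $q:=R/R_0$. Consider the fractions
$$
\Psi:=\frac{LP_1Q}{\Pi},\qquad q\Psi=\frac{LQ_1P}{\Pi}.
$$
Their numerators have degree $\deg L+2n-\deg M=\sum k_j+m-2=\deg\Pi-2$. So the residues of each fraction add up to zero.

For a node $x_i\in E_j$ put $q_i:=q(x_i)^{\tau_j}$, which is finite. On passbands $Q$ has the sign of $MQ_1$, and on stopbands $P$ has the sign of $MP_1$. By (i) the residues therefore have the following form, with all $\mu_i>0$:
$$
\begin{array}{c|cc}
 &\ x_i\in E^+\ &\ x_i\in E^-\\ \hline
\Psi&\mu_i&-\mu_iq_i\\
q\Psi&\mu_iq_i&-\mu_i
\end{array}
$$
Hence
\be\label{res}
\sum_{E^+}\mu_i=\sum_{E^-}\mu_iq_i,\qquad \sum_{E^-}\mu_i=\sum_{E^+}\mu_iq_i ,
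\ee
so that $\max_{E^+}|q_i|\cdot\max_{E^-}|q_i|\ge1$. On the other hand, (ii) gives
\be\label{qi}
|q_i|\le e^\varepsilon\ \text{ on }E^+,\qquad |q_i|\le\tfrac14e^{h+\varepsilon}Z_n(s)\ \text{ on }E^- .
\ee
Together with \eqref{upper} this yields
\be\label{two}
|\log Z_n(s)-\log4+h|\le2\varepsilon ,
\ee
uniformly over the weights $we^\lambda$ with bounded $\lambda$.

\medskip
{\bf 2. Shape of the minimizer.}
Scale $L$ so that $\mu:=\sum\mu_i\delta_{x_i}$ is a probability measure. By \eqref{upper} and \eqref{qi} all $q_i\le e^{3\varepsilon}$. Adding the identities \eqref{res} gives $\sum\mu_i(q_i-1)=0$. Therefore
$$
\sum\mu_i|q_i-1|=2\sum\mu_i\max(q_i-1,0)=O(\varepsilon).
$$
By the table of residues, both $\Psi$ and $q\Psi$ equal $\hat\mu+O(\varepsilon)$ on $K$. Lemma \ref{cauchy} gives $q=1+O(\varepsilon)$ on $K$ outside $m-1$ discs. With (iii) this proves assertion 3.

\medskip
{\bf 3. All degrees and uniqueness.}
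A linear flow on the torus $H/2\Lambda$ is recurrent. So there is a sequence of pairs $(t,l)$ with $t\to\infty$, $l\in2\Lambda$ and $l-tc\to0$. The shifts \eqref{shift} by these pairs keep the signature and raise the degree by $[l]\to\infty$. The shifted vector $\gamma$ belongs to a weight which differs from $w$ by bandwise constant factors tending to $1$. Step 0 provides a skeleton of degree $n+[l]$ for this weight, and the inverse shift gives a skeleton of any prescribed degree $n\in\Z$.

Now take skeletons with the same $n,s$ for the weights $w$ and $we^\lambda$, with levels $h$ and $\tilde h$. Shift both, apply \eqref{two} and let $t\to\infty$. We get
\be\label{lip}
|h-\tilde h|\le2\max|\lambda_j| .
\ee
So the level $h_n(s)=h_n(s;\gamma)$ is unique and depends continuously on $\gamma$. Lemma \ref{thetalemma} completes assertion 1, and \eqref{two} becomes \eqref{asym}.

For $w=1$ the data $P_0=Q_0=M=1$, $k_j=0$, $h=0$ form a skeleton of degree $0$ and signature $(1,\dots,1)$, because at least two transition bands separate different types. Its shifts and \eqref{two} give pairs of degree $[l]$ and this signature with unweighted deviation $4e^{-t}(1+o(1))$. Multiplying a pair of signature $s$ by them, we obtain
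$$
4e^{-h_n(s)-t}(1+o(1))=Z_{n+[l]}(s)\le Z_n(s)\cdot4e^{-t}(1+o(1)).
$$
Hence $Z_n(s)\ge e^{-h_n(s)}$. ~~\bl

\begin{rmk}\rm
For a positive weight which is only continuous, \eqref{asym} holds with the error $o(1)$. It suffices to approximate $\log w$ uniformly by polynomials and to use \eqref{lip}.
\end{rmk}

\section{Typical degrees}
Call the bands \emph{generic} if $c_1,\dots,c_{m-1}$ are linearly independent over $\mathbb{Q}$. For any order of types this holds for almost all endpoints. Indeed, $c$ is a real analytic function of the endpoints. Shrink to points all bands except a passband $E_i$ and a stopband $E_j$. Points are removable for bounded harmonic functions, so $c$ tends to a positive multiple of $e_i-e_j$. These vectors span $H$, so no nontrivial relation holds identically.

For $w=1$ the \emph{Ansatz curve} of a minimizer \cite{B10} is the double cover of the sphere branched where $R$ takes one of its four extremal values with odd multiplicity. In our scaling these values are $\pm2$ and $\pm2/Z_n(s)$. We need the equiripple criterion \cite[Theorem 1]{B21} only for zero defect: if $Z_n(s)<1$, a minimizer of exact degree $n$ has $2n+2$ alternation points on $E$. At these points $R$ takes extremal values, which are opposite at consecutive points of one band.

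\begin{thrm}\label{typical}
Let $m\ge3$, let the bands be generic and the weight positive and real analytic. Assertions 1 and 2 hold for all $n$ from a set of density one.

1. All skeletons of degree $n$ are regular, all minimizers have exact degree $n$, and the least deviations of the $2^{m-2}$ classes are pairwise distinct.

2. If $w=1$, each minimizer has exactly $k_j$ zeros on a passband $E_j$ and $k_j$ poles on a stopband $E_j$, where the $k_j$ come from its skeleton. Its Ansatz curve has genus $2m-3$.

3. If $m$ is even and the types of the bands alternate, then for every class the degrees at which it contains the global minimum have density $2^{2-m}$.
\end{thrm}
Proof. \emph{Reduction to a torus.} Put $H_0:=\{X\in H:[X]=0\}$ and $\Lambda_0:=\Lambda\cap H_0$, and fix $l^0\in\Lambda$ with $[l^0]=1$. The shift by $-nl^0$ gives
$$
h_n(s;\gamma)=\frac{n-[\gamma]}{C}+h_0(s^*;Y_n),\qquad
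Y_n:=\gamma-\frac{[\gamma]}{C}c+n\Bigl(\frac cC-l^0\Bigr)\in H_0 .
$$
The permutation $s\to s^*$ respects equivalence and depends only on the parity of $n$. The functions $h_0(s;Y)$ are continuous on the torus $H_0/2\Lambda_0$ of dimension $m-2$. For generic bands no nonzero rational linear form on $H_0$ is rational at $c/C-l^0$. By Weyl's theorem the points $Y_n$ are equidistributed on the torus, for even and for odd $n$ separately.

\emph{Exceptional set.} Let ${\cal N}_1\subset H$ consist of the vectors congruent modulo $\Z^m$ to $\omega(S_1)-\omega(S_2)$, where $S_1,S_2$ are nonzero real polynomials, $\deg S_1S_2\le m-2$, and $S_1S_2$ has at most $m-3$ distinct roots off $E$. Let ${\cal N}_2\subset H$ be the set where at least two of the $2^{m-1}$ functions $\vartheta(X+l)$ vanish. Both sets are closed and $\Lambda$-periodic.

Both are covered by countably many smooth images of manifolds of dimension at most $m-3$. For ${\cal N}_1$ the distinct roots serve as parameters. For ${\cal N}_2$ we use that the theta divisor of a Jacobian is irreducible and is preserved by no nonzero translation. Two of its translates therefore meet in complex dimension at most $g-2=m-3$.

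Consequently the open set
$$
{\cal U}:=\{Y:\ h_0(s;Y)c+Y\notin{\cal N}_1\cup{\cal N}_2\ \text{ for all }s\}
$$
has full measure in the torus, since its complement lies in the projection of ${\cal N}_1\cup{\cal N}_2$ along $c$. It is enough to prove 1 and 2 for all large $n$ such that $Y_n$ lies in a given compact part of $\cal U$.

1) For $Y\in\cal U$ all skeletons of degree $0$ are regular. If two of them have the same level, they have the same $l$ in \eqref{eq}, and by Lemma \ref{thetalemma} their signatures are equivalent. So on a compact part of $\cal U$ the levels of different classes are uniformly separated. By \eqref{asym} the deviations are distinct for large $n$.

In proving the remaining claims of 1 and 2 we may pass to a subsequence along which $s$ is fixed and the roots of $P_0$ and $Q_0$ converge. Since $hc+\gamma$ stays away from ${\cal N}_1$, the limits are $m-2$ distinct points of $\Omega$. Surround these points and the bands by disjoint neighbourhoods. In each of them fix a closed ring filled by concentric contours, and let $K$ be the union of the rings. For small $r$ every ring contains a contour which misses the $m-1$ discs of Theorem \ref{main}.

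On these contours $R/f\to1$. So the winding number of $R$ is $\tau_jk_j$ around $E_j$, and is $1$ or $-1$ around a root of $P_0$ or $Q_0$. This accounts for $n$ zeros and $n$ poles. Hence $R$ has exact degree $n$ and no other zeros or poles.

2) Consecutive alternation points of one band are separated by a zero or by a pole, so $E_j$ carries at most $k_j+1$ of them. For a regular skeleton $\sum(k_j+1)=2n+2$. Thus $E_j$ carries exactly $k_j+1$ alternation points, and all $k_j$ zeros or poles near $E_j$ lie on it.

On our contours $\log|R|=hu+O(1)$, so $2<|R|<2/Z_n(s)$ there. Inside the contour around $E_j$ the two extremal values of this band are therefore taken $2k_j$ times in total. The $k_j-1$ inner alternation points are at least double. Hence they are exactly double, and the two outer ones are simple. Near each root of $P_0Q_0$ two extremal values are taken once each. This exhausts all $4n$ preimages. The curve has $2m+2(m-2)$ branch points, so its genus is $2m-3$.

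3) The set $\cal U$ splits into $2^{m-2}$ open parts according to the class with the largest level. A shift by $l\in\Lambda_0$ with $t=0$ permutes these parts. For alternating types a class is determined by the products $s_js_{j+2}$, $j=1,\dots,m-2$. By Lemma \ref{prop} the shift multiplies them by $(-1)^{l_{j+1}}$. Since $m$ is even, $l_2,\dots,l_{m-1}$ are free coordinates on $\Lambda_0$. So the parts are permuted transitively, and each has measure $2^{2-m}$. By equidistribution and \eqref{asym}, every class is the only winner on a set of degrees of lower density at least $2^{2-m}$. These bounds add up to one, which proves the claim. ~~\bl

\begin{rmk}\rm
It was suggested in \cite{B24} that Stiefel's genus $2$ solutions may be dominant in some sense among three band filters. For fixed generic bands and growing degree, Theorem \ref{typical} shows that it is genus $3$ which has density one.
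\end{rmk}

\section{Conclusion}
For large degrees, the optima of a multiband filter in all Stiefel classes are governed by the zeros of the functions \eqref{eq}, which belong to one curve known in advance. These zeros give the deviations and the shape of the optimal fractions. For generic bands, unit weight and typical degrees they also give the ripple numbers and the genus required by the Ansatz method. The bands were fixed throughout: the constants in the error terms depend on them, and no uniformity is claimed as the transition bands shrink. We do not know whether the logarithm in \eqref{asym} can be removed.

\end{document}
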